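# Adaptive Scan for Atomic Force Microscopy When Slower Is Not Safer: Sharp Tolerance Margins for Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line-based adaptive scan in Atomic Force Microscopy (AFM) relies on the premise that a slower scan gives a smaller regulation error. This paper determines when the premise fails and what the failure costs. Lateral tracking is taken to be exact, the vertical loop is time-invariant with fading memory and finite speed, and the number of scan lines is large. A scan that keeps the $L_p$ line error within $e_+$, up to arbitrarily small slack, is compared with the fastest line-by-line schedule for the known sample at tolerance $e_-\le e_+$. The best worst-case ratio of durations achievable by gradual rate changes is characterised for every such loop, and a simple law attains it without any unimodality assumption. For the peak error, the ratio is infinite for every such loop, linear or nonlinear, if $e_+<2e_-$. It equals one under low-gain integral control of a stable linear actuator if $e_+>2e_-$. For general $p$ and sufficiently tall samples, the corresponding threshold for linear control is Franchetti's constant $C_p$. For finite $p$, a nonlinear integral controller that uses an actuator model lowers the threshold to one.

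## I. Introduction

An atomic force microscope moves a tip across a sample one line at a time, while a vertical (Z) feedback loop follows the surface. The regulation error of this loop determines the excess contact force and the error in the recorded height. The scan rate must therefore be matched to a sample that is not known in advance.

Several methods vary the speed within a line in response to instantaneous measurements [3]–[5]. Wang *et al.* [1], [2] instead adapt it gradually, using an $L_p$ norm of the error over a whole line. Their extremum-seeking scheme is shown to be practically stable provided that the steady-state cost is unimodal in the scan rate [1, Assumption 4]. In their experiments, the cost penalises the distance of the peak line error from a set point. They note that unimodality may be hard to verify, and check it approximately for one constructed sample.

For a set-point cost, unimodality follows if the line error increases strictly with the scan rate. This raises two questions. Can the Z controller be designed so that a slower scan has a smaller error on every sample? If not, what can adaptive scan still guarantee?

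General optimisation methods do not settle these questions. Global extremum seeking [6] escapes local optima by exploration, which here may require excessive force. Safe extremum seeking [7] places structural assumptions on the cost and constraint. Safe exploration [8] seeks the best point that can be reached safely, which need not be the best feasible point. The missing quantity is the gap between these two points when the error is generated by a feedback loop.

This paper determines that gap. As in resource augmentation for online algorithms [9], the adaptive scan is allowed a tolerance $e_+=\lambda e_-$ and is compared with a schedule that knows the sample and has tolerance $e_-$. Within the model of Section II, three results are obtained.

Firstly, the best worst-case ratio of durations under gradual adaptation is identified, in the limit of many scan lines. It is attained by a law that handles any continuous sample for which the slowest available rate is safe. Secondly, for linear loops with one integrator and an otherwise stable rational open loop, the ratio changes from infinite to finite when $\lambda$ passes the $L_p$ gain of the sensitivity function, provided that sufficiently tall samples are allowed. Finally, for any stable linear actuator, the best threshold over controllers is as follows.

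| Line error | Linear controllers | All admissible controllers |
|---|---|---|
| $1\le p<\infty$ | $C_p$ | $1$ |
| $p=\infty$ | $2$ | $2$ |

Above the threshold, a suitable controller gives ratio one. Below it, every controller in the class gives an infinite ratio on a sufficiently large height range. The constant $C_p$ is due to Franchetti [10], and the sharp inequalities of [10]–[12] are used as known results.

Section II states the model. Section III presents the adaptation law and its optimality, and Section IV treats the choice of Z controller. Section V concludes, and the proofs are collected in the Appendix.

## II. Problem Formulation

### A. System Model

Following [1], progress is measured by a variable $\tau$ with $\dot\tau=\epsilon$. Here one line is one unit of $\tau$, so $\epsilon\in[\epsilon_{\min},\epsilon_{\max}]\subset(0,\infty)$ is the number of lines per second. A scan of $N$ lines has duration
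$$T=\int_0^N\frac{d\tau}{\epsilon(\tau)}.$$
A rate trajectory is *$\kappa$-gradual* if $\ln\epsilon$ is $\kappa$-Lipschitz in $\tau$.

Fix a height bound $H$. A *profile* is a continuous 1-periodic function $h$ with $|h|\le H$, and $\|h\|_p$ denotes its $L_p$ norm over one period.

**Assumption 1.** Lateral tracking is exact, and the topography signal is $d=F(\tau,\tau/N)$. The *sample* $F$ is continuous on $\mathbb R\times[0,1]$, and each $F_y=F(\cdot,y)$ is a profile. Before $\tau=0$, the profile $F_0$ is scanned repeatedly at rate $\epsilon(0)$.

*Remark 1.* A sinusoidal raster scan of a surface $f_s$ has the form
$$F(\sigma,y)=f_s(-A_l\cos2\pi\sigma,\,-A_l\cos\pi y).$$
Every sample that is even in $\sigma$ arises in this way. The lower bounds in the table above are proved with even samples, so they apply to raster scans. Spiral scans also satisfy Assumption 1.

Let $w$ be the Z displacement, with its sign chosen so that the regulation error is $e=d-w$.

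**Assumption 2.** The Z loop is given by $w(t)=\Gamma(d(t+\cdot))$, where $\Gamma$ acts on measurable histories $(-\infty,0]\to[-H,H]$ and $\Gamma(c)=c$ for constants $c$. For each $\eta>0$ there exist $W,\delta,\theta>0$ such that:

1. (*Fading memory*) $|\Gamma(u)-\Gamma(\tilde u)|<\eta$ whenever $\int_{-W}^0|u-\tilde u|<\delta$.
2. (*Finite speed*) For every input, $|w(t)-w(t')|<\eta$ whenever $|t-t'|\le\theta$.

A controller is *admissible* if its closed loop satisfies this assumption.

*Example 1.* A loop is called *linear* if $w=g*d$ with $g\in L_1[0,\infty)$ and $\int g=1$. Its sensitivity is $S=1-\hat g$, where $\hat g$ is the Laplace transform. Fading memory follows by approximating $g$ with bounded functions of compact support. Finite speed follows from the continuity of translation in $L_1$. Stable rational loops with integral action and a strictly proper open loop are included.

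*Remark 2.* The first condition is a variant of the fading memory of Boyd and Chua [13]. Assumption 2 permits nonlinear and asymmetric controllers. It excludes persistent hysteresis, and controllers that use the scan position, such as feedforward from the previous line.

### B. Definition of Performance Measures

Fix $p\in[1,\infty]$. As in [1], the *line error* is
$$q(\tau)=\|e\|_{L_p[\tau-1,\tau]},$$
where the norm is taken in the variable $\tau$. When a profile $h$ is scanned at a constant rate $\epsilon$, the error is periodic, and the line error is denoted by $E(\epsilon;h)$. For every positive integer $M$,
$$E(\epsilon/M;h(M\,\cdot))=E(\epsilon;h).\tag{1}$$

Fix tolerances $0<e_-\le e_+$ with $H>2e_+$, and write $\lambda=e_+/e_-$.

**Assumption 3.** $E(\epsilon_{\min};F_y)<e_-$ for all $y\in[0,1]$.

By Proposition 1 in the Appendix, every sample satisfies this assumption for small enough $\epsilon_{\min}$.

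The benchmark uses the fastest rate that meets the tolerance $e_-$ on each line:
$$\epsilon^\circ(y)=\sup\{\epsilon\in[\epsilon_{\min},\epsilon_{\max}]:E(\epsilon;F_y)<e_-\},\qquad T^\circ=N\int_0^1\frac{dy}{\epsilon^\circ(y)}.$$
It has the same Z loop as the adaptive scan. No fixed-rate scan whose steady-state line errors are below $e_-$ is faster than $T^\circ$.

An *inversion* consists of a profile $h$ and rates $0<\epsilon_1<\epsilon_2$ such that
$$E(\epsilon_1;h)>e_+,\qquad E(\epsilon_2;h)<e_-.$$
The *inversion ratio* $\rho\in[1,\infty]$ is the supremum of $\epsilon_2/\epsilon_1$ over all inversions, with $\rho=1$ if there are none. It depends only on the loop and on $p,e_\pm,H$.

*Example 2.* Let the loop $\dot w=ke$ scan an ideal rectangular grating with heights $\pm A$, equal plateaus and one period per line. The familiar square-wave response of a first-order high-pass filter gives the peak error
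$$A\Big(1+\tanh\frac{k}{4\epsilon}\Big).$$
This decreases from $2A$ to $A$ as the scan becomes faster. At a low rate the tip settles on a plateau and then meets the full step. At a high rate it stays near the middle. Slightly rounding the edges gives inversions whenever $e_+/2<A<e_-$.

## III. Adaptation Law Design

### A. Probe-and-Hold Law

The law has parameters $\nu,\kappa>0$. Put $R=\ln(\epsilon_{\max}/\epsilon_{\min})$ and suppose that $\sqrt N\ge2R/\kappa$. Divide the $\tau$-axis into epochs of length $\sqrt N$, the last of which is cut off at $\tau=N$. Each epoch starts at $\epsilon_{\min}$ and has three phases.

1. *Probe.* Increase $\ln\epsilon$ with slope $\kappa$ until $q\ge e_++\nu$ or $\epsilon=\epsilon_{\max}$.
2. *Hold.* Keep the rate that was reached.
3. *Return.* Decrease $\ln\epsilon$ with slope $-\kappa$, starting so as to reach $\epsilon_{\min}$ at the end of the epoch.

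The law is causal and $\kappa$-gradual, and it measures only $q$. As in safe exploration [8], it works outwards from a point known to be safe.

### B. Performance Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold. For each $\nu>0$ there exists $\kappa^*>0$ such that, for each $\kappa\in(0,\kappa^*]$ and all sufficiently large $N$, the probe-and-hold law gives*
$$q(\tau)<e_++3\nu\quad(0\le\tau\le N),\qquad T\le(\rho+\nu)T^\circ.$$
*Throughout each hold phase, either $\epsilon=\epsilon_{\max}$ or $q>e_+-\nu$.*

The next result shows that $\rho$ cannot be improved by gradual adaptation, even if the sample is known.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\Lambda<\rho$ and $\epsilon_{\max}>0$. There exist a smooth sample and a rate $\epsilon_{\min}$ satisfying Assumptions 1 and 3, and constants $\nu,\kappa>0$, with the following property. For all sufficiently large $N$, every $\kappa$-gradual trajectory with $q\le e_++\nu$ on $[0,N]$ has $T>\Lambda T^\circ$.*

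*Remark 3.* The hold phases cover all but a fraction $O(N^{-1/2})$ of the lines. On these lines, Theorem 1 gives the set-point regulation sought in [1], unless the top rate has been reached. No assumption is made on the shape of the cost or on the motion of its optimiser.

## IV. Results for the Z Controller

By Theorems 1 and 2, it remains to find how small $\rho$ can be made. Three scenarios are considered.

### A. Scenario One: Peak Error and Arbitrary Controllers

No admissible controller removes the effect seen in Example 2. Abrupt rate changes do not help either, if they are based only on measured line errors.

**Theorem 3.** *Suppose Assumption 2 holds, $p=\infty$ and $\lambda<2$.*

1. *The inversion ratio is $\rho=\infty$.*
2. *For all $\Lambda\ge1$ and $\nu>0$, there exist rate limits and two smooth samples $F^{(1)},F^{(2)}$, independent of $y$ and satisfying Assumptions 1 and 3, with the following property. Let a deterministic law choose an arbitrary constant rate for each line from readings of the earlier line errors, each accurate to within $\nu$. If the law keeps $q\le e_+$ on $F^{(2)}$ for all such readings, then for some such readings it gives $T>\Lambda T^\circ$ on $F^{(1)}$.*

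*Remark 4.* Take $e_-=e_+=e^*$. Since $E$ is continuous and tends to zero with $\epsilon$, an inversion gives at least two rates with $E=e^*$. By (1), these can be placed below any prescribed rate. Hence, for every admissible controller, the peak-error cost $-(E-e^*)^2$ of [1] has more than one maximiser on some smooth sample. Assumption 4 of [1] therefore cannot be secured for all samples by the choice of such a controller.

*Remark 5.* The profiles in the proof have steps of height between $e_+$ and $2e_-$, which the loop does not follow at the faster rate. The experiment in [1], with 20 nm steps and a 4 nm set point, is not of this kind.

### B. Scenario Two: Linear Controllers

Define $C_1=C_\infty=2$ and, for $1<p<\infty$,
$$C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\big)^{1-1/p}.$$
For example, $C_2=1$, $C_3\approx1.096$ and $C_4\approx1.212$. Two known facts are used.

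- **(F1)** The supremum of $\|x-\bar x\|_p/\|x\|_p$ on $L_p[0,1]$, where $\bar x=\int_0^1x$, equals $C_p$. It is approached by two-valued functions [10], [11, Section 1].
- **(F2)** On any probability space, $\|X-\mathbb E(X\mid\mathcal G)\|_p\le C_p\|X\|_p$ for every $X\in L_p$ and every sub-$\sigma$-algebra $\mathcal G$ [11, Theorem 2.1].

For a linear loop, let
$$\gamma_p=\sup_{\epsilon>0,\ h\ne0}\frac{E(\epsilon;h)}{\|h\|_p}$$
be the $L_p$ gain of $S$ on periodic signals. In particular, $\gamma_2=\sup_\omega|S(j\omega)|$ and $\gamma_\infty=1+\int|g|$.

Write $\|\cdot\|_{\rm TV}$ for the total variation of the impulse response of a transfer function, regarded as a measure. An *actuator* is a stable proper rational function $G$, normalised so that $G(0)=1$. Put $t_G=\|(1-G)/s\|_{\rm TV}$, which is zero for the ideal actuator $G=1$.

**Theorem 4.** *The following statements hold for linear loops.*

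1. *One has $\gamma_p\ge C_p$. If $\lambda<\gamma_p$, then $\rho=\infty$ for all sufficiently large $H$. If $\lambda<C_p$, the required $H$ does not depend on the loop.*
2. *Let $S=1/(1+L)$, where $L$ is rational and strictly proper, with a simple pole at zero and all other poles in the open left half-plane. If $\lambda>\gamma_p$, then*
$$\rho\le\max\Big\{1,\frac{K}{\lambda-\gamma_p}\Big\},\qquad K=\|S/s\|_{\rm TV}\,\|sL\|_{\rm TV}.$$
3. *Let $G$ be an actuator, $k>0$ and $\mu=2kt_G<1$. The integral controller $k/s$ is admissible, and it gives $\rho=1$ whenever*
$$\lambda\ge C_p\,\frac{1+\mu}{1-\mu}.$$

### C. Scenario Three: Finite $p$ and Nonlinear Integral Control

At high rates, a linear loop settles at the mean of the profile. For $p\ne2$, this is generally not the constant nearest to the profile in $L_p$. The remedy is to match the integrator to the error norm.

For $1<p<\infty$, put $\varphi(x)=|x|^{p-1}\operatorname{sgn}x$ and $a=0$. For $p=1$, choose $a>0$ and put $\varphi(x)=x/\sqrt{x^2+a^2}$. With $k>0$, let the actuator input $v$ obey
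$$\dot v=k\,\varphi(e+Gv-v),\qquad w=Gv.\tag{2}$$
The controller computes $Gv$ from an exact model, as in internal model control [14], so that $e+Gv-v=d-v$. The loop is defined by the unique solution with $|v|\le H$ for all time (Proposition 2).

**Theorem 5.** *Let $1\le p<\infty$ and let $G$ be an actuator. The controller (2) is admissible, and for every profile $h$ and all $\epsilon_1<\epsilon_2$,*
$$E(\epsilon_1;h)\le E(\epsilon_2;h)+a+2kt_G(2H)^{p-1}.$$
*Hence $\rho=1$ if $a+2kt_G(2H)^{p-1}\le e_+-e_-$. If $G=1$ and $p>1$, then $E(\epsilon;h)$ is strictly increasing in $\epsilon$ for every nonconstant profile.*

Taking $k$ small (and $a$ small when $p=1$), Theorems 3–5 give the table in the Introduction.

**Corollary 1.** *Fix an actuator. For the class of admissible linear controllers, put $\lambda^*=C_p$. For the class of all admissible controllers, put $\lambda^*=1$ if $p<\infty$ and $\lambda^*=2$ if $p=\infty$. If $\lambda>\lambda^*$, some controller in the class gives $\rho=1$. If $\lambda<\lambda^*$ and $H$ is sufficiently large, every controller in the class gives $\rho=\infty$.*

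*Remark 6.* The benchmark $T^\circ$ depends on the controller. Corollary 1 therefore measures how fully adaptation can exploit a given loop. It does not say that a low-gain loop images faster than a high-gain one.

## V. Conclusion

For a large number of lines, the worst-case loss of gradual adaptive scan equals the inversion ratio of the Z loop, and the probe-and-hold law attains it. For the peak error, the critical tolerance margin is two, and no admissible controller reduces it. For finite $p$, linear control has critical margin $C_p$, while a matched nonlinear integrator has critical margin one. The results assume exact lateral tracking and have not been tested experimentally. The lower bounds do not cover laws that change the rate abruptly using the error waveform within a line.

## Appendix: Proofs of Theorems 1–5

Three propositions are stated and proved first. The first relates the measured line error to its steady-state value, and the other two concern first-order loops.

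**Proposition 1.** *Suppose Assumption 2 holds. Then $E$ is continuous in $(\epsilon,h)$, with the uniform norm on profiles. Moreover, $E(\epsilon;h)\to0$ as $\epsilon\to0$, uniformly on equicontinuous families of profiles.*

*If Assumption 1 also holds, then for each $\nu>0$ there exists $\kappa^*>0$ such that*
$$|q(\tau)-E(\epsilon(\tau);F_y)|<\nu\tag{3}$$
*for every $\kappa^*$-gradual trajectory, every $N\ge1/\kappa^*$, and all $\tau\in[0,N]$ and $y\in[0,1]$ with $|y-\tau/N|\le\kappa^*$.*

**Proposition 2.** *Let $\varphi=\Phi'$ be continuous and strictly increasing, with $\varphi(0)=0$. For each measurable input with $|d|\le H$, the equation $\dot v=k\varphi(d-v)$ has a unique solution with $|v|\le H$ for all time. The map $d\mapsto v$ satisfies Assumption 2. When a nonconstant profile $h$ is scanned at a constant rate $\epsilon$, the integral $\int_0^1\Phi(h-v)\,d\sigma$ is strictly increasing in $\epsilon$.*

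**Proposition 3.** *Let $E_0$ be the steady-state line error of the loop $\dot w=ke$. For $0<c<1$,*
$$E_0(c\epsilon;h)\le\big(c+(1-c)C_p\big)E_0(\epsilon;h)\le C_pE_0(\epsilon;h).$$

### A. Proof of Proposition 1

The steady-state error at position $\sigma$ is
$$h(\sigma)-\Gamma\big(u\mapsto h(\sigma+\epsilon u)\big).$$
On any window $[-W,0]$, this history depends continuously on $(\epsilon,h)$, uniformly in $\sigma$. It tends to the constant $h(\sigma)$ as $\epsilon\to0$, uniformly on equicontinuous families. Fading memory gives the first two claims.

For (3), take $W,\delta$ from Assumption 2 with $\eta=\nu/2$, and put $D=1+\epsilon_{\max}W$. Fix $\sigma\in[\tau-1,\tau]$. During the $W$ seconds before the tip reaches $\sigma$, its position lies in $[\tau-D,\tau]$. On this interval, the rate differs from $\epsilon(\tau)$ by at most $\kappa^*\epsilon_{\max}D$.

The position at relative time $u\in[-W,0]$ is therefore within $\kappa^*\epsilon_{\max}DW$ of $\sigma+\epsilon(\tau)u$. The second argument of $F$ is within $\kappa^*(1+D)$ of $y$. By uniform continuity, for small $\kappa^*$ the actual and steady-state histories differ on $[-W,0]$ by less than $\min\{\delta/(2W),\nu/4\}$. The two errors at $\sigma$ then differ by at most $3\nu/4$, which implies (3). ∎

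### B. Proof of Proposition 2

The interval $[-H,H]$ is forward invariant, and $\dot v$ is uniformly bounded on it. Starting solutions at times tending to $-\infty$ and applying the Arzelà–Ascoli theorem gives existence. The bound on $\dot v$ gives finite speed.

Let $v,\tilde v$ be such solutions for inputs $d,\tilde d$. Put
$$z=v-\tilde v,\qquad f=k\big[\varphi(d-v)-\varphi(\tilde d-v)\big],\qquad m=k\min_{|x|\le2H}\big[\varphi(x+\eta/2)-\varphi(x)\big]>0.$$
Almost everywhere, $\frac d{dt}|z|\le|f|$. Where $|z|\ge\eta/2$, the stronger bound $\frac d{dt}|z|\le|f|-m$ holds.

Take $W=(2H+\eta)/m$. By uniform continuity of $\varphi$ on $[-2H,2H]$, one has $\int_{-W}^0|f|<\eta/2$ whenever $\int_{-W}^0|d-\tilde d|$ is small enough. Since $|z(-W)|\le2H$, the value $|z|$ must then be below $\eta/2$ somewhere in $[-W,0]$. Hence $|z(0)|<\eta$. This proves fading memory and uniqueness. Uniqueness gives $v=d$ for constant inputs, and periodicity for periodic inputs.

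Now let $\epsilon_1<\epsilon_2$. Write the periodic solutions as functions of position, so that $\epsilon_iv_i'=k\varphi(e_i)$ with $e_i=h-v_i$. Put $z=v_1-v_2=e_2-e_1$. Since $\int_0^1z'z=0$,
$$I:=\int_0^1v_1'z=\int_0^1v_2'z.$$
Monotonicity of $\varphi$ gives
$$(\epsilon_2-\epsilon_1)I=k\int_0^1\big(\varphi(e_2)-\varphi(e_1)\big)(e_2-e_1)\ge0.$$
Equality would imply $z=0$, then $v_1'=0$, and then that $h=v_1$ is constant. Thus $I>0$, and convexity of $\Phi$ yields
$$\int_0^1\big(\Phi(e_2)-\Phi(e_1)\big)\ge\int_0^1\varphi(e_1)z=\frac{\epsilon_1}{k}I>0.\qquad∎$$

### C. Proof of Proposition 3

Let $S_0(s)=s/(s+k)$. For a continuous periodic input $x$, the periodic solution of $\epsilon w'=k(x-w)$ satisfies
$$\int_0^1(x-w)f(w)=\frac\epsilon k\int_0^1f(w)w'=0$$
for every continuous $f$. Therefore $w=\mathbb E(x\mid w)$ on $[0,1]$ with Lebesgue measure. By (F2), the $L_p$ gain of $S_0$ is at most $C_p$ at every rate. (On the real line, this gain is given by [12, Theorem 2.1] with weight $t^{-1}$, after an exponential change of variable.) The proposition follows from the identity
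$$S_0(cs)=\big[c+(1-c)S_0(cs)\big]S_0(s).\qquad∎$$

### D. Proof of Theorem 1

Take $\kappa^*$ from Proposition 1, and let $\sqrt N\ge\max\{1/\kappa^*,2R/\kappa\}$. Fix an epoch, and let $Y$ be the set of values of $\tau/N$ in it. Then (3) holds for every $\tau$ in the epoch and every $y\in Y$.

At the start of the epoch, Assumption 3 gives $q<e_++\nu$. Since $q$ is continuous, $q\le e_++\nu$ throughout the probe. Thus $E(\epsilon;F_y)<e_++2\nu$ for every probed rate and every $y\in Y$. The rest of the epoch uses only probed rates, so $q<e_++3\nu$.

Let $\hat\epsilon$ be the held rate. If $\hat\epsilon<\epsilon_{\max}$, the probe ended with $q=e_++\nu$. Hence $E(\hat\epsilon;F_y)>e_+$ on $Y$, and $q>e_+-\nu$ during the hold. Any faster rate with $E(\epsilon;F_y)<e_-$ forms an inversion with $\hat\epsilon$, so
$$\epsilon^\circ(y)\le\rho\,\hat\epsilon\qquad(y\in Y).$$
This inequality also holds if $\hat\epsilon=\epsilon_{\max}$.

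The hold phases therefore last at most $\rho T^\circ$ in total, and
$$T\le\rho T^\circ+\frac{2R(\sqrt N+1)}{\kappa\,\epsilon_{\min}}.$$
Since $T^\circ\ge N/\epsilon_{\max}$, the last term is at most $\nu T^\circ$ for large $N$. ∎

### E. Proof of Theorem 2

For $\Lambda<1$, a flat sample suffices. Otherwise, choose an inversion with $\epsilon_2/\epsilon_1>\Lambda$. By Proposition 1, $h$ may be replaced by a Fejér mean, which is smooth, is bounded by $H$, and is even if $h$ is. A sample will be built on which one rate is unsafe on every line, while the last line forces the scan below that rate.

Choose $\eta>0$ with $\min\{E(\epsilon_1;h),H/2\}>e_++3\eta$, and take the corresponding $W,\theta$. Fix integers $n_0\ge\epsilon_1W$ and $J\ge1/(\epsilon_1\theta)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For an integer $M\ge2$ and $r\in\mathbb R$, define
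$$\chi_r(\sigma)=\psi\big(M(r-\cos2\pi\sigma)\big),$$
$$h_r(\sigma)=\big(1-\chi_r(\sigma)\big)h(M\sigma)+\chi_r(\sigma)H\cos(2\pi JM\sigma).$$
Then $\chi_r\equiv0$ for $r\le-1$, and $\chi_2\equiv1$.

Divide a line into $M$ equal cells. Two kinds of cell have a normalised $L_p$ error greater than $e_++2\eta$.

*First kind: $\chi_r=0$ on the cell and on the preceding $n_0$ cells.* At rate $\epsilon_1/M$, the last $W$ seconds of input always agree with a scan of $h$ at rate $\epsilon_1$. The cell error is therefore at least $E(\epsilon_1;h)-\eta$.

*Second kind: $\chi_r=1$ on the cell.* At any rate at least $\epsilon_1/M$, a period of the cosine lasts at most $\theta$. On that period, $w$ is within $\eta$ of some constant $c$. Since
$$\int_0^1|H\cos2\pi u-c|\,du\ge\int_0^1(H\cos2\pi u-c)\cos2\pi u\,du=H/2,$$
the cell error is at least $H/2-\eta$.

By continuity of $\chi_r$, every other cell is within distance $n_0/M$ of the set $\{r-1/M<\cos2\pi\sigma<r\}$. This set consists of at most two arcs, whose total length tends to zero uniformly in $r$ as $M\to\infty$. The fraction of other cells therefore also tends to zero uniformly. Fix $M$ so large that $\epsilon_2/M\le\epsilon_{\max}$ and
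$$E(\epsilon_1/M;h_r)>e_++\eta\quad\text{for all }r.\tag{4}$$
For $r=2$ all cells are of the second kind, so
$$E(\epsilon;h_2)>e_++\eta\quad\text{for all }\epsilon\ge\epsilon_1/M.\tag{5}$$

By Proposition 1, choose $\epsilon_{\min}<\epsilon_1/M$ with $E(\epsilon_{\min};h_r)<e_-$ for all $r\in[-1,2]$. Then choose $\beta\in(0,1)$ such that
$$M/\epsilon_1>\Lambda\big(M/\epsilon_2+\beta/\epsilon_{\min}\big),$$
and set $F_y=h_{2-3(1-y)/\beta}$. For $y\le1-\beta$, this profile is $h(M\,\cdot)$. Hence (1) gives
$$T^\circ\le N\big(M/\epsilon_2+\beta/\epsilon_{\min}\big).$$

Apply Proposition 1 with $\nu=\eta/2$, and put $\kappa=\kappa^*$. For large $N$, a $\kappa$-gradual trajectory with $q\le e_++\nu$ has $E(\epsilon(\tau);F_{\tau/N})<e_++\eta$ throughout. By (4), it never takes the value $\epsilon_1/M$. By (5), it ends below that value. Being continuous, it is always below that value, so $T>NM/\epsilon_1>\Lambda T^\circ$. ∎

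### F. Proof of Theorem 3

Fix $\Lambda\ge1$ and $\nu>0$. Choose $A\in(e_+/2,e_-)$ and $\eta\in(0,\nu]$ such that
$$A+2\eta<e_-,\qquad 2A-2\eta>e_+.$$
Take the corresponding $W,\theta$, and put $\epsilon_2=1/\theta$.

*Part 1.* For $\alpha\in[0,1]$, let $b_\alpha$ be the even 1-periodic square wave that, on $[0,1]$, equals $A$ where $|\sigma-1/2|<\alpha/2$ and $-A$ elsewhere. For the input $b_\alpha(\epsilon_2t)$, the value $w(0)$ is continuous in $\alpha$ by fading memory. It equals $-A$ at $\alpha=0$ and $A$ at $\alpha=1$. Fix $\alpha\in(0,1)$ at which it is zero.

Put $\ell=\min\{\alpha,1-\alpha\}/4$, and choose $\epsilon_1<\min\{\ell/W,\epsilon_2/\Lambda\}$. Let $h$ be the convolution of $b_\alpha$ with a smooth even probability density supported in $[-\zeta,\zeta]$. Choose $\zeta\le\min\{\ell,\theta\epsilon_1/2\}$ so small that $|w(0)|<\eta$ for the input $h(\epsilon_2t)$. This input has period $\theta$, so finite speed gives $|w|<2\eta$ at all times. Thus
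$$E(\epsilon_2;h)\le A+2\eta<e_-.$$

The profile $h$ equals $-A$ on a plateau containing $[-\ell,\ell]$, and then rises to $A$ over a length $2\zeta$. Suppose that the input has equalled $-A$ for $W$ seconds, and that this edge is then crossed at a rate of at least $\epsilon_1$. At the start of the edge, $|w+A|<\eta$. The crossing lasts at most $\theta$, so at its end
$$e>2A-2\eta>e_+.\tag{6}$$
Since $\ell/\epsilon_1>W$, this applies to the steady scan at rate $\epsilon_1$. There is thus an inversion with ratio greater than $\Lambda$, and $\Lambda$ was arbitrary.

*Part 2.* Choose an odd integer $M$ with $(M-1)/2\ge W\epsilon_2$, and divide a line into $M$ equal cells. Put $F^{(1)}(\sigma)=h(M\sigma)$. Let $F^{(2)}$ agree with $F^{(1)}$ on the middle cell and equal $-A$ elsewhere. Set $\epsilon_{\max}=\epsilon_2/M$, and choose $\epsilon_{\min}<\epsilon_1/M$ so that Assumption 3 holds for both samples. On $F^{(1)}$, one has $T^\circ=NM/\epsilon_2$.

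On $F^{(2)}$, the flat cells before the pulse last at least $W$ seconds at every allowed rate. By (6), any line scanned at a rate of at least $\epsilon_1/M$ has error greater than $e_+$.

Suppose instead that all rates so far, including the current rate $\epsilon$, are below $\epsilon_1/M$. On either sample, every cell is then preceded by at least $W$ seconds of input $-A$. By fading memory, the peak error in a cell containing a pulse is within $\eta$ of $E(M\epsilon;h)$. In a flat cell it is at most $\eta$. Hence $E(M\epsilon;h)$ is a permitted reading of the line error for both samples.

Given these readings, the law makes the same choices on both samples, up to and including its first rate of at least $\epsilon_1/M$. Such a choice would violate the tolerance on $F^{(2)}$, so it is never made. On $F^{(1)}$, therefore, $T>NM/\epsilon_1>\Lambda T^\circ$. ∎

### G. Proof of Theorem 4

By linearity, $E$ is defined for all continuous periodic inputs. A transfer function has $L_p$ gain at most its total variation norm, and this norm is unchanged by the substitution $s\mapsto cs$ with $c>0$.

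*Part 1.* As $\epsilon\to\infty$, the input $x(\epsilon t)$ converges weak-star to $\bar x$, so $w(0)\to\bar x$. Its period tends to zero, and finite speed makes the convergence of $w$ uniform. Thus
$$\lim_{\epsilon\to\infty}E(\epsilon;x)=\|x-\bar x\|_p.\tag{7}$$
The two-valued functions in (F1) can be arranged to be even and then smoothed. Hence (7) gives $\gamma_p\ge C_p$.

If $\lambda<\gamma_p$, scaling gives a smooth periodic $x$ and a rate $\epsilon$ such that $\|x\|_p<e_-$ and $E(\epsilon;x)>e_+$. If $\lambda<C_p$, then by (7) this $x$ can be chosen even and independent of the loop. Let $H\ge\|x\|_\infty$.

Choose a smooth even periodic function $b$ with mean zero, $|b|\le1$ and $\|b\|_pE(\epsilon;x)>e_+$. Put $h_n(\sigma)=b(\sigma)x(n\sigma)$. At rate $\epsilon/n$, the error for $h_n$ equals $b(\epsilon t/n)$ times the error for $x$ at rate $\epsilon$, plus
$$\int_0^\infty g(u)\big[b(\epsilon t/n)-b(\epsilon(t-u)/n)\big]x(\epsilon(t-u))\,du.$$
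This remainder tends to zero uniformly as $n\to\infty$, by dominated convergence.

Periodic averaging gives $\bar h_n\to0$. It also gives $\|b\,f(n\,\cdot)\|_p\to\|b\|_p\|f\|_p$ for every continuous 1-periodic $f$, including when $p=\infty$. For some fixed large $n$, therefore,
$$E(\epsilon/n;h_n)>e_+,\qquad\|h_n-\bar h_n\|_p<e_-.$$
By (7), every sufficiently large $\epsilon_2$ completes an inversion. Thus $\rho=\infty$.

*Part 2.* Since $(1+L)S=1$,
$$S(cs)=\Big[S(cs)+c\,\frac{S(cs)}{cs}\,sL(s)\Big]S(s).$$
It follows that $E(c\epsilon;h)\le(\gamma_p+cK)E(\epsilon;h)$. An inversion with $c=\epsilon_1/\epsilon_2$ therefore satisfies $\lambda<\gamma_p+cK$, which gives the stated bound.

*Part 3.* Here $S=s/(s+kG)$. Put $U=kS_0(1-G)/s$. Then $S_0=(1-U)S$, and $\|U\|_{\rm TV}\le\mu$ because $\|S_0\|_{\rm TV}=2$. The impulse response of $U$ is integrable. The convergent series $S=S_0\sum_{n\ge0}U^n$ therefore shows that the loop is stable and has the form in Example 1. Moreover,
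$$(1-\mu)E\le E_0\le(1+\mu)E.$$
For $\epsilon_1<\epsilon_2$, Proposition 3 now gives
$$E(\epsilon_1;h)\le C_p\frac{1+\mu}{1-\mu}E(\epsilon_2;h),$$
which excludes inversions for the stated $\lambda$. ∎

### H. Proof of Theorem 5

Equation (2) reduces to $\dot v=k\varphi(d-v)$, so Proposition 2 applies. The impulse response of $G$ is a finite measure of total mass one. Convolution with it preserves constants and finite speed. It also preserves fading memory, as is seen by truncating its tail. The controller is therefore admissible.

Since $v-Gv=\big((1-G)/s\big)\dot v$,
$$|e-(d-v)|\le t_G\|\dot v\|_\infty\le kt_G(2H)^{p-1}.\tag{8}$$

For $p>1$, take $\Phi(x)=|x|^p/p$ in Proposition 2. Then $\|h-v\|_p$ is strictly increasing in $\epsilon$ for nonconstant $h$, and it is zero for constant $h$. For $p=1$, take $\Phi(x)=\sqrt{x^2+a^2}$, which lies between $|x|$ and $|x|+a$. In both cases, the solutions at rates $\epsilon_1<\epsilon_2$ satisfy
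$$\|h-v_1\|_p\le\|h-v_2\|_p+a.$$
Applying (8) at both rates proves the inequality of the theorem. When $G=1$, one has $e=d-v$, which gives strict monotonicity for $p>1$. ∎
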